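# Cycle Conditions and the Weak Maximum Likelihood Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The weak maximum likelihood threshold of a graph is the least number of samples for which the maximum likelihood estimate in its Gaussian graphical model exists with positive probability. Two samples can suffice only if the graph has an acyclic orientation with no stretched cycle. Bernstein, Dewar, Gortler, Nixon, Sitharam and Theran conjectured that this cycle condition is also sufficient. We show that the conjecture is true for planar graphs and false in general. For every planar graph, and more generally every graph with no $K_5$ minor, the threshold equals the clique number. In contrast, the Hoffman–Singleton graph satisfies the cycle condition but has no estimate for any pair of samples, and graphs satisfying the condition can have arbitrarily large thresholds.

## 1 Introduction

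A sparse Gaussian graphical model can often be fitted with far fewer samples than variables. The number needed for the maximum likelihood estimate (MLE) to exist depends on the graph. It has been bounded using cliques and treewidth (Buhl, 1993), low-rank matrix completion (Uhler, 2012; Blekherman and Sinn, 2019), and graph rigidity (Gross and Sullivant, 2018; Bernstein et al., 2024). Most of this work asks for the estimate to exist almost surely.

Less is known about the *weak* threshold $\mathrm{wmlt}(G)$, which asks only for existence with positive probability. Below this threshold, no data set has an MLE. It lies between the clique number $\omega(G)$ and the chromatic number $\chi(G)$, but even the graphs with threshold two have not been characterized. Gross and Sullivant (2018) gave a necessary condition in terms of the cycles of the graph, and Bernstein et al. (2024, Section 8 of the arXiv version) conjectured that it is sufficient.

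Planar graphs are a natural test case, since they include the grids and meshes of spatial models. Four samples always suffice for them (Gross and Sullivant, 2018). The general bounds leave open whether a triangle-free planar graph needs two samples or three, and whether a planar graph with clique number three needs three or four.

This paper has two results. The first determines the threshold of every planar graph: $\mathrm{wmlt}(G)=\omega(G)$. The same holds for all graphs with no $K_5$ minor, which proves the conjecture for that class. The second shows that the conjecture is false for general graphs. We give an explicit counterexample on 50 vertices and show that the cycle condition implies no constant upper bound on the threshold.

## 2 Existence of the Estimate and Indefinite Inner Products

Let $G=(V,E)$ be a simple graph on $n\ge1$ vertices. Its Gaussian graphical model consists of the distributions $\mathcal N(0,\Sigma)$ with $(\Sigma^{-1})_{ij}=0$ on every *non-edge*, that is, every pair of distinct nonadjacent vertices. Arrange $d$ independent samples as the columns of $X\in\mathbb R^{n\times d}$. The MLE exists if and only if there is a positive definite matrix $\Sigma$ such that

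$$
\Sigma_{ij}=\tfrac1d\,(XX^\top)_{ij}\qquad\text{whenever } i=j \text{ or } ij\in E \tag{1}
$$

(Dempster, 1972; see also Uhler, 2012). The set of such $X$ is open, because for $X'$ near $X$ we can use $\Sigma+(X'X'^\top-XX^\top)/d$. It therefore has positive probability whenever it is nonempty. Thus $\mathrm{wmlt}(G)$ is the least $d\geq1$ for which some $X\in\mathbb R^{n\times d}$ has an MLE.

We use two reformulations of this condition. For a real symmetric matrix $Y$, let $\nu(Y)$ be its number of nonnegative eigenvalues, and let $Y_S$ be its principal submatrix on a set $S$. A *$d$-certificate* for $G$ is a symmetric matrix $Y$, indexed by $V$, that vanishes on the diagonal and on the edges and has $\nu(Y)\le d$.

Let $\mathbb R^{d,m}$ denote $\mathbb R^d\times\mathbb R^m$ with the bilinear form

$$
\langle (x,y),(x',y')\rangle=x^\top x'-y^\top y'.
$$

Call $z$ *positive* if $\langle z,z\rangle>0$. A *$d$-representation* of $G$ assigns a positive vector $z_i\in\mathbb R^{d,m}$ to each vertex so that adjacent vertices receive orthogonal vectors. The number $m$ is unrestricted.

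**Lemma 2.1.** *The following are equivalent:*

*(a) some $X\in\mathbb R^{n\times d}$ has an MLE;*

*(b) $G$ has a $d$-certificate;*

*(c) $G$ has a $d$-representation.*

*Moreover, if $Y$ is a $d$-certificate, then $Y+\varepsilon I$ is the Gram matrix of a $d$-representation for every sufficiently small $\varepsilon>0$.*

*Proof.* Given $X$ and $\Sigma$ satisfying (1), put $Y=XX^\top/d-\Sigma$. This matrix has the required zeros. It is negative definite on $\ker X^\top$, so $\nu(Y)\le d$.

Given a certificate $Y$ and small $\varepsilon>0$, the matrix $Y+\varepsilon I$ has at most $d$ positive eigenvalues. Its spectral decomposition expresses it as a Gram matrix in $\mathbb R^{d,n}$. Its diagonal is positive and it vanishes on the edges, so we obtain a representation.

Finally, let $z_i=(x_i,y_i)$ be a representation, and let $X$ have rows $x_i^\top$. The Gram matrix of the $z_i$ has the form $M=XX^\top-N$ with $N\succeq0$. Then $\Sigma=(N+\operatorname{diag}(M))/d$ is positive definite and satisfies (1). ∎

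We call such a graph *$d$-representable*, which is equivalent to $\mathrm{wmlt}(G)\le d$. If there is a homomorphism from $G$ to $H$, every representation of $H$ pulls back to one of $G$. The standard basis represents $K_d$, and the vectors on any clique are an orthogonal basis of a positive definite subspace. This recovers the known bounds

$$
\omega(G)\le \mathrm{wmlt}(G)\le\chi(G). \tag{2}
$$

Certificates are preserved by three operations.

- **Perturbation.** The entries on non-edges may be changed by sufficiently small amounts, since negative eigenvalues stay negative. In particular, every $d$-representable graph has a *full* certificate, meaning one that is nonzero on every non-edge.
- **Scaling.** We may replace $Y$ by $DYD$ for any nonsingular diagonal matrix $D$, by Sylvester's law of inertia.
- **Restriction.** The matrix $Y_S$ is a certificate for the induced subgraph $G[S]$, by eigenvalue interlacing.

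## 3 The Cycle Condition and the Inertia Bound

With two generic samples, the rows of $X$ span distinct lines through the origin of the plane. When $G$ is a cycle, Buhl (1993) showed that the MLE fails to exist exactly when these lines occur in the cyclic order of the graph. For general $G$, one can order the lines by angle and orient each edge accordingly. A cycle in an acyclic orientation is *stretched* if it consists of a directed path and one edge joining the ends of that path. Any stretched cycle prevents the MLE from existing.

We say that $G$ satisfies the *cycle condition* if it has an acyclic orientation with no stretched cycle. These are the graphs of Hasse diagrams of partial orders. Every graph with $\mathrm{wmlt}(G)=2$ satisfies the condition (Gross and Sullivant, 2018). The conjecture is the converse.

**Conjecture** (Bernstein et al., 2024). *If $G$ has an edge and satisfies the cycle condition, then $\mathrm{wmlt}(G)=2$.*

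An acyclically oriented triangle is always stretched, so the condition excludes triangles. There is also a standard sufficient condition. If $G$ has a proper coloring with colors $1,\dots,k$ and we orient each edge toward the larger color, then every directed path has at most $k$ vertices. Hence

$$
\chi(G)<\operatorname{girth}(G)\quad\Longrightarrow\quad G\text{ satisfies the cycle condition.} \tag{3}
$$

Lemma 2.1(b) connects the problem to spectral graph theory. The minimum of $\nu(Y)$ over real weighted adjacency matrices $Y$ of a graph is the *inertia bound* on its independence number. Thus $\mathrm{wmlt}(G)$ is the inertia bound of the complement of $G$. Sinkovic (2018) showed that the inertia bound need not be tight, and Kwan and Wigderson (2024) exhibited large gaps. Tang, Zhang and Elphick (2025) proved a lower bound for complements of expanders, which we sharpen in Section 6. Chen and Zhang (2026) determined its order for dense random graphs.

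For planar graphs we need upper bounds instead. The next section develops operations that build representations from those of smaller graphs.

## 4 Extending and Gluing Representations

Whether a vertex can be added depends only on the block of the certificate indexed by its neighbors.

**Lemma 4.1.** *Let $v$ be a vertex of $G$ with neighbor set $S$. If $G-v$ has a $d$-certificate $Y$ with $\nu(Y_S)\le d-1$, then $G$ is $d$-representable.*

*Proof.* For small $\varepsilon>0$, the matrix $Y+\varepsilon I$ is the Gram matrix of a representation of $G-v$ in $\mathbb R^{d,m}$. Its block $Y_S+\varepsilon I$ is nonsingular and has at most $d-1$ positive eigenvalues. The vectors on $S$ therefore span a nondegenerate subspace of positive index at most $d-1$. The orthogonal complement of this subspace contains a positive vector, which we assign to $v$. ∎

For small neighborhoods, the hypothesis of Lemma 4.1 comes down to the sign of a determinant. We control this sign by adding a temporary edge between two neighbors. The edge forces one entry of the certificate to be zero. Once the edge is removed, that entry can be perturbed in either direction.

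The graph operation in part (b) below is Henneberg's edge split from rigidity theory. Signs of principal minors were also used by Sinkovic (2018), there to rule out certificates.

**Lemma 4.2.** *Let $v$ be a vertex of $G$ with neighbor set $S$. Then $G$ is $d$-representable in each of the following cases.*

*(a) $|S|\le d$, the graph $G$ contains no $K_{d+1}$, and $G-v$ is $d$-representable.*

*(b) $d=2$, the set $S=\{a,b,c\}$ is independent, and $G-v+ab$ is $2$-representable.*

*(c) $d=3$, the graph $G[S]$ is a four-cycle, and $G-v$ is $3$-representable.*

*(d) $d=3$, the graph $G[S]$ is a five-cycle, and $G-v+ab$ is $3$-representable for some non-edge $ab$ in $S$.*

*Proof.* In each case, start with a full certificate $Y$ of the smaller graph in the hypothesis. We arrange that $\nu(Y_S)\le d-1$ and apply Lemma 4.1.

(a) The inequality is immediate if $|S|<d$. If $|S|=d$, then $S$ is not a clique, so $Y_S\ne0$. A nonzero symmetric matrix with trace zero has a negative eigenvalue.

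(b) Replace $Y_{ab}=Y_{ba}=0$ by a small number $\delta$. For either sign of $\delta$, the result is a certificate for $G-v$. We have

$$
\det Y_S=2\,\delta\,Y_{bc}Y_{ac},
$$

and $Y_{bc}Y_{ac}\neq0$, so we can make this determinant positive. A symmetric $3\times3$ matrix with trace zero and positive determinant has two negative eigenvalues. Hence $\nu(Y_S)=1$.

(c) The two diagonals of the cycle are the only non-edges in $S$. Thus $Y_S$ is a direct sum of two blocks $\begin{pmatrix}0&t\\t&0\end{pmatrix}$, each with $t\ne0$, and $\nu(Y_S)=2$.

(d) Again replace $Y_{ab}=Y_{ba}=0$ by a small number $\delta$. The non-edges of $G[S]$ form a five-cycle, so $\det Y_S$ is twice the product of the five corresponding entries. Choose the sign of $\delta$ to make this determinant negative. Then $Y_S$ is nonsingular and has an odd number of negative eigenvalues.

Its quadratic form vanishes on the coordinate plane of any edge of $G[S]$. A four-dimensional positive definite subspace would meet that plane nontrivially, so there are at least two negative eigenvalues. There are therefore at least three, and $\nu(Y_S)\le2$. ∎

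We next treat small separators. Call a graph *$d$-critical* if it is not $d$-representable but all its proper induced subgraphs are.

**Lemma 4.3.** *Let $G$ be $d$-critical, and suppose that $G-S$ is disconnected with $|S|\le3$. Then $S$ is an independent set of size three, and $G-S$ has exactly two components.*

*Proof.* Let $C_1,\dots,C_k$ be the vertex sets of the components, and put $G_i=G[S\cup C_i]$. Each $G_i$ is $d$-representable.

First suppose that the $G_i$ have certificates $Y^i$ with the same block on $S$. Choose $\varepsilon>0$ small enough that all the $Y^i+\varepsilon I$ give representations and their common block on $S$ is nonsingular. By appending zero coordinates, place these representations in one space $\mathbb R^{d,m}$. Witt's extension theorem says that two families in this space with the same nonsingular Gram matrix are related by an isometry of the space. We can therefore make the representations agree on $S$. Together they represent $G$, a contradiction. It remains to find such certificates whenever the conclusion of the lemma fails.

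If $S$ is not an independent triple, the non-edges within $S$ form a forest. Take a full certificate of each $G_i$. Scaling one vertex at a time along the forest makes every nonzero entry of the block on $S$ equal to $1$. The blocks then agree.

Now let $S=\{a,b,c\}$ be independent and $k\ge3$. Define the *sign* of a full certificate $Y$ to be $\sigma=\operatorname{sign}(Y_{ab}Y_{bc}Y_{ac})$. Scaling the three vertices by

$$
s_a=\sqrt{\frac{\sigma Y_{bc}}{Y_{ab}Y_{ac}}},\qquad
s_b=\frac{\sigma}{s_aY_{ab}},\qquad
s_c=\frac{\sigma}{s_aY_{ac}}
$$

makes all three entries equal to $\sigma$. So it suffices to find full certificates of a common sign.

Let $T_i\subseteq\{-1,1\}$ be the set of signs available for $G_i$. Since $k\ge3$, each $G_i\cup G_j$ is a proper induced subgraph of $G$. Restricting one of its full certificates shows that $T_i\cap T_j\ne\emptyset$. Pairwise intersecting subsets of a two-element set have a common element, which is the required sign. ∎

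A $d$-critical graph with no $K_{d+1}$ is not complete, by (2). Lemma 4.3 therefore shows that it is 3-connected.

## 5 Planar Graphs and the Clique Bound

We show that a smallest planar counterexample would contain a vertex to which Lemma 4.2 applies. We use the standard fact that each face of a 3-connected plane graph is bounded by an induced cycle.

We begin with two samples. The first step of the proof, which folds a quadrilateral face, is familiar from proofs of Grötzsch's three-color theorem (see, e.g., Thomassen, 1994).

**Lemma 5.1.** *Every triangle-free planar graph is $2$-representable.*

*Proof.* Let $G$ be a counterexample with the fewest vertices. It is $2$-critical and hence 3-connected. Fix a plane embedding.

*No face has length four.* Suppose that $u_1u_2u_3u_4$ bounds a face. Identifying the nonadjacent vertices $u_1,u_3$ across the face gives a smaller planar graph, to which $G$ has a homomorphism. By minimality, that graph contains a triangle. Thus $G$ has a path $u_1xyu_3$. Neither $x$ nor $y$ belongs to $\{u_2,u_4\}$, since this would give a triangle in $G$. In the same way, $G$ has a path $u_2x'y'u_4$ avoiding $u_1$ and $u_3$.

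The ends of these paths alternate around a face, so the paths share an internal vertex. That vertex is adjacent to one of $u_1,u_3$ and to one of $u_2,u_4$. This gives a triangle, a contradiction. Every face therefore has length at least five.

*Some vertex of degree three lies on no four-cycle.* If $G$ has no four-cycle, Euler's formula gives $|E|\le\frac53(n-2)<2n$. Some vertex then has degree at most three, and its degree is exactly three by 3-connectivity.

Otherwise, choose a four-cycle $C$ whose closed disk is minimal under inclusion, and let $H$ be the subgraph drawn in that disk. The cycle $C$ has no chord in $G$, and it is the only four-cycle of $H$. Suppose that $H$ has $k$ interior vertices, $e$ edges and $f$ bounded faces. Then $f=e-k-3$ and $2e\ge5f+4$, so

$$
3e\le5k+11.
$$

If every interior vertex had degree at least four, we would have $2e\ge4k+8$, and hence $3e\ge6k+12$. Thus some interior vertex $v$ has degree three.

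A four-cycle through $v$ cannot lie in $H$, so its vertex opposite $v$ lies outside the disk. Its other two vertices must then lie on $C$. They are opposite on $C$, because $G$ has no triangle. But these two vertices, together with $v$ and a third vertex of $C$, form another four-cycle in $H$. So $v$ lies on no four-cycle.

*Reduction.* Let $a,b$ be two neighbors of the vertex $v$ just found. They have no other common neighbor, so $G-v+ab$ is triangle-free. It is planar and smaller than $G$, and is therefore $2$-representable. Lemma 4.2(b) gives a contradiction. ∎

For three samples, we need to add an edge inside a face without creating a $K_4$.

**Lemma 5.2.** *Let $H$ be a plane graph containing no $K_4$. Let $u_1,u_2,u_3,u_4$ be consecutive vertices on an induced cycle of length at least four that bounds a face. If both $H+u_1u_3$ and $H+u_2u_4$ contain a $K_4$, then some vertex of $H$ is adjacent to all of $u_1,\dots,u_4$.*

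*Proof.* The vertices $u_1,u_3$ have two adjacent common neighbors. Since $u_2,u_4$ are nonadjacent, one of these common neighbors, say $x$, is outside $\{u_2,u_4\}$. Likewise, $u_2,u_4$ have a common neighbor $x'\notin\{u_1,u_3\}$. The paths $u_1xu_3$ and $u_2x'u_4$ must meet by planarity, so $x=x'$. ∎

**Lemma 5.3.** *Every planar graph containing no $K_4$ is $3$-representable.*

*Proof.* Choose a counterexample $G$ with the fewest vertices and, subject to that, the most edges. It is $3$-critical and hence 3-connected. Its minimum degree is at least four by Lemma 4.2(a). Embed it in the sphere. No triangle separates $G$, by Lemma 4.3, so every triangle bounds a face.

Suppose that some face has length at least four, with consecutive vertices $u_1,\dots,u_4$. Adding either $u_1u_3$ or $u_2u_4$ gives a planar graph that is still not $3$-representable. By the choice of $G$, both additions create a $K_4$. Lemma 5.2 gives a common neighbor $x$ of the four vertices. The triangles $xu_1u_2$ and $xu_2u_3$ bound faces. Thus $u_1,x,u_3$ are pairwise consecutive in the cyclic order around $u_2$, which forces $u_2$ to have degree three. This contradiction shows that $G$ is a triangulation.

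The neighbors of each vertex induce a cycle, since a chord would give a triangle that bounds no face. Lemma 4.2(c) now excludes vertices of degree four. By Euler's formula, there is a vertex $v$ of degree five.

Its neighbors $u_1,\dots,u_5$, in cyclic order, bound a face of $G-v$. Suppose that a vertex $x\ne v$ were adjacent to all of $u_1,\dots,u_4$. The triangles $vu_1u_2$, $xu_1u_2$, $xu_2u_3$ and $vu_2u_3$ would all bound faces of $G$, forcing $u_2$ to have degree four. So no such $x$ exists.

By Lemma 5.2, one of $G-v+u_1u_3$ and $G-v+u_2u_4$ contains no $K_4$. That graph is planar and smaller than $G$, so it is $3$-representable. Lemma 4.2(d) gives a contradiction. ∎

To finish, we use three published results.

1. For a planar graph, the MLE exists almost surely with four samples (Gross and Sullivant, 2018). In particular, every planar graph is $4$-representable.
2. A 3-connected graph with no $K_{3,3}$ minor is planar or is $K_5$ (Hall, 1943).
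3. Every edge-maximal graph with no $K_5$ minor and at least four vertices can be built from plane triangulations and copies of $V_8$ by repeatedly pasting along edges and triangles (Wagner, 1937). Here $V_8$ has vertex set $\mathbb Z_8$, with $i$ adjacent to $i\pm1$ and $i+4$.

**Theorem 5.4.** *If $G$ has no $K_5$ minor, or has no $K_{3,3}$ minor, then*

$$
\mathrm{wmlt}(G)=\omega(G).
$$

*In particular, this holds for every planar graph.*

*Proof.* By (2), only the upper bound needs proof. Let $G$ be a counterexample with the fewest vertices, and put $d=\omega(G)$. Graphs without edges are $1$-representable, so $d\ge2$. The graph $G$ is $d$-critical, not complete, and 3-connected.

It is not planar: use Lemma 5.1 if $d=2$, Lemma 5.3 if $d=3$, and the result of Gross and Sullivant if $d\ge4$. By Hall's theorem, $G$ has a $K_{3,3}$ minor. So it has no $K_5$ minor.

Add edges to obtain an edge-maximal graph $H$ with no $K_5$ minor, and consider Wagner's construction of $H$. We may assume that, at each pasting, both sides have a vertex outside the shared clique. A later pasting cannot reconnect components left by deleting a vertex set from an earlier graph, because any detour through the new part can be shortened through the shared clique.

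A pasting along an edge would therefore give a two-vertex separator of $H$, and hence of $G$. So all pastings are along triangles. Since $V_8$ is triangle-free, either $H=V_8$ or all the pieces are plane triangulations.

In the latter case, consider a pasting of two plane triangulations along a triangle $T$. If $T$ separated either of them, then $H-T$, and hence $G-T$, would have at least three components. Lemma 4.3 excludes this. Thus $T$ bounds a face of both, and the result is again a plane triangulation. By induction $H$ is planar, a contradiction.

It follows that $H=V_8$, and $G=V_8$ by 3-connectivity. Here $d=2$. The vertices $1$ and $7$ have only the common neighbor $0$. Deleting $0$ and joining $1$ to $7$ gives a smaller triangle-free minor of $G$, which is $2$-representable by minimality. Lemma 4.2(b) gives the final contradiction. ∎

**Corollary 5.5.** *For a graph with at least one edge and no $K_5$ minor, the following are equivalent: its weak threshold is two; it satisfies the cycle condition; it is triangle-free.*

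*Proof.* Section 3 shows that each of the first two properties implies the next. Theorem 5.4 shows that the third implies the first. ∎

The graphs in Theorem 5.4 have clique number at most five, so their weak thresholds can be computed in polynomial time. The theorem also shows that the inertia bound is tight for their complements.

## 6 Counterexamples from Expanders

We now give a lower bound that can be large even when a graph has no short cycles. It uses two ideas from earlier work. Kwan and Wigderson (2024) normalize a matrix by diagonal scaling. Tang, Zhang and Elphick (2025) then test entrywise products of its eigenvectors against an expander.

We use a different normalization, related to radial isotropic position (Forster, 2002), which lets us use the whole positive part of the matrix. Every real symmetric matrix $A$ has a unique decomposition $A=A_+-A_-$ with $A_+,A_-\succeq0$ and $A_+A_-=0$.

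**Lemma 6.1.** *If $G$ is $d$-representable, there are positive semidefinite matrices $P,N$ such that*

$$
\operatorname{rank}P\le d,\qquad PN=0,\qquad N_{ii}<P_{ii}=1\ \ (i\in V),\qquad P_{ij}=N_{ij}\ \ (ij\in E).
$$

*Proof.* By Lemma 2.1, we can choose a nonsingular matrix $M=Y+\varepsilon I$ with positive diagonal, zeros on the edges, and at most $d$ positive eigenvalues. For $t\in\mathbb R^n$, put

$$
D(t)=\operatorname{diag}(e^{t_1},\dots,e^{t_n}),\qquad A(t)=D(t)MD(t),\qquad F(t)=\operatorname{tr}A(t)_+-2\sum_i t_i .
$$

Since $\operatorname{tr}A_+\ge\operatorname{tr}A$, we have $F(t)\ge\sum_i(M_{ii}e^{2t_i}-2t_i)$. This tends to infinity with $\|t\|$, so $F$ attains its minimum.

At a nonsingular symmetric matrix $A$, the function $A\mapsto\operatorname{tr}A_+$ is differentiable. Its gradient is the orthogonal projection $\Pi$ onto the span of the eigenvectors with positive eigenvalue. Let $E_i$ be the matrix whose only nonzero entry is a $1$ in position $(i,i)$. Then

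$$
\frac{\partial F}{\partial t_i}=\operatorname{tr}\bigl(\Pi(E_iA+AE_i)\bigr)-2=2(A_+)_{ii}-2 .
$$

At a minimizer, take $P=A_+$ and $N=A_-$. Then $P_{ii}=1$ and $PN=0$. Scaling preserves the inertia, the zeros on the edges and the positivity of the diagonal. These give the remaining claims. ∎

**Lemma 6.2.** *Let $G$ be $r$-regular. Suppose that the eigenvalues of its adjacency matrix on the space orthogonal to the all-ones vector lie in $[-\beta,\alpha]$, where $\alpha,\beta>0$. Then*

$$
\mathrm{wmlt}(G)>\frac{r+\beta}{\alpha+\beta}.
$$

*Proof.* Let $d=\mathrm{wmlt}(G)$, and take $P,N$ from Lemma 6.1. Let $B$ be the adjacency matrix and $J$ the all-ones matrix. The spectral assumption gives

$$
-\beta I+\frac{r+\beta}{n}J\ \preceq\ B\ \preceq\ \alpha I+\frac{r-\alpha}{n}J. \tag{4}
$$

The entrywise products $P\circ P$ and $P\circ N$ are positive semidefinite by the Schur product theorem. They agree on the edges, so

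$$
\operatorname{tr}\bigl(B(P\circ P)\bigr)=\operatorname{tr}\bigl(B(P\circ N)\bigr). \tag{5}
$$

The upper bound in (4), together with $PN=0$ and $N_{ii}<1$, gives

$$
\operatorname{tr}\bigl(B(P\circ N)\bigr)\le\alpha\sum_iN_{ii}+\frac{r-\alpha}{n}\operatorname{tr}(PN)<\alpha n .
$$

Since $P$ has trace $n$ and rank at most $d$, the Cauchy–Schwarz inequality gives $\operatorname{tr}(P^2)\ge n^2/d$. The lower bound in (4) then gives

$$
\operatorname{tr}\bigl(B(P\circ P)\bigr)\ge-\beta n+\frac{r+\beta}{n}\operatorname{tr}(P^2)\ge-\beta n+\frac{(r+\beta)n}{d}.
$$

Combining these inequalities with (5) yields $(r+\beta)/d<\alpha+\beta$. ∎

For $\alpha=\beta=\lambda$, the bound is $(r+\lambda)/(2\lambda)$. The corresponding bound of Tang, Zhang and Elphick (2025, Theorem 1.4) is $((r+\lambda)/(8\lambda))^{1/3}$. Together with Lemma 2.1, their bound would suffice for part (c) below. Parts (a) and (b) need the sharper estimate, and part (a) uses its strict inequality.

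**Theorem 6.3.** *The conjecture of Section 3 is false. More precisely:*

*(a) The Hoffman–Singleton graph satisfies the cycle condition and has weak threshold at least three.*

*(b) There is a $3$-colorable graph that satisfies the cycle condition and has weak threshold three.*

*(c) For every $k$, some graph satisfies the cycle condition and has weak threshold greater than $k$.*

*Proof.* The facts used about the two named graphs below can be found in Brouwer and Van Maldeghem (2022).

(a) The Hoffman–Singleton graph has 50 vertices, girth five and chromatic number four. It satisfies the cycle condition by (3). It is $7$-regular, and its other eigenvalues are $2$ and $-3$. Lemma 6.2 gives

$$
\mathrm{wmlt}(G)>\frac{7+3}{2+3}=2 .
$$

(b) The Gewirtz graph $\Gamma$ is triangle-free and $10$-regular, and its other eigenvalues are $2$ and $-4$. Let $G$ have vertex set $V(\Gamma)\times\{1,2,3\}$, with $(u,i)$ adjacent to $(v,j)$ when $uv\in E(\Gamma)$ and $i\ne j$. The two projections show that $G$ is triangle-free and $3$-colorable, so (3) applies.

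The eigenvalues of $G$ are the products of those of $\Gamma$ with $2,-1,-1$. Thus $G$ is $20$-regular and its other eigenvalues lie in $[-10,4]$. Lemma 6.2 gives $\mathrm{wmlt}(G)>30/14>2$, and (2) gives $\mathrm{wmlt}(G)\le3$.

(c) Let $p\equiv1\pmod4$ be prime. Lubotzky, Phillips and Sarnak (1988) construct connected, non-bipartite, $(p+1)$-regular graphs of arbitrarily large girth whose other eigenvalues lie in $[-2\sqrt p,2\sqrt p]$. Choose one with girth greater than $p+2$. Greedy coloring uses at most $p+2$ colors, so (3) applies. Lemma 6.2 gives

$$
\mathrm{wmlt}(G)>\frac{p+1+2\sqrt p}{4\sqrt p}>\frac{\sqrt p}{4},
$$

which exceeds $k$ for large $p$. ∎

## 7 Discussion

For graphs with no $K_5$ minor, cliques alone determine the smallest sample size at which the MLE can exist. For general graphs, even the full cycle condition gives no constant bound. Theorem 6.3(b) also shows that Lemma 5.1 cannot be deduced from the $3$-colorability of triangle-free planar graphs. There is a parallel with binary models without external fields, where cycle inequalities describe the cut polytope exactly for graphs with no $K_5$ minor (Barahona and Mahjoub, 1986).

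The equality $\mathrm{wmlt}(G)=\omega(G)$ does not extend to all surfaces. The Grötzsch graph is triangle-free and embeds in the projective plane, but it fails the cycle condition (Gross and Sullivant, 2018). We do not know whether the cycle condition remains sufficient on the projective plane or the torus. Our construction also uses repeated small perturbations, and it gives no useful lower bound on the probability that the MLE exists at the threshold.

## References

F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36, 1986.

D. I. Bernstein, S. Dewar, S. J. Gortler, A. Nixon, M. Sitharam, and L. Theran. Maximum likelihood thresholds via graph rigidity. *Annals of Applied Probability*, 34, 2024. arXiv:2108.02185.

G. Blekherman and R. Sinn. Maximum likelihood threshold and generic completion rank of graphs. *Discrete & Computational Geometry*, 61, 2019.

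A. E. Brouwer and H. Van Maldeghem. *Strongly Regular Graphs*. Cambridge University Press, 2022.

S. L. Buhl. On the existence of maximum likelihood estimators for graphical Gaussian models. *Scandinavian Journal of Statistics*, 20, 1993.

Z. Chen and X.-D. Zhang. The order of the inertia bound for random graphs. arXiv:2611.27000, 2026.

A. P. Dempster. Covariance selection. *Biometrics*, 28, 1972.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. *Bernoulli*, 24, 2018. arXiv:1404.6989.

D. W. Hall. A note on primitive skew curves. *Bulletin of the American Mathematical Society*, 49, 1943.

M. Kwan and Y. Wigderson. The inertia bound is far from tight. *Bulletin of the London Mathematical Society*, 56, 2024.

A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8, 1988.

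J. Sinkovic. A graph for which the inertia bound is not tight. *Journal of Algebraic Combinatorics*, 47, 2018.

Q. Tang, S. Zhang, and C. Elphick. Inertia, independence and expanders. arXiv:2505.07305, 2025.

C. Thomassen. Grötzsch's 3-color theorem and its counterparts for the torus and the projective plane. *Journal of Combinatorial Theory, Series B*, 62, 1994.

C. Uhler. Geometry of maximum likelihood estimation in Gaussian graphical models. *Annals of Statistics*, 40, 2012.

K. Wagner. Über eine Eigenschaft der ebenen Komplexe. *Mathematische Annalen*, 114, 1937.
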